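# On the Complexity of Variance Reduction under Relative Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction lowers the cost of minimizing an average of $n$ smooth convex functions from the product of $n$ and the condition number to their sum. We determine how much of this gain survives when the functions are only smooth relative to a known distance-generating function $w$. The answer involves a constant $\Lambda$ that depends on $w$ and the feasible set. It is at most $2+\ln\chi$ if $w$ has condition number $\chi$ in some norm, and at most $2+4\ln p$ if $w$ is a convex polynomial of degree $p$. Let $\kappa\le\infty$ be the relative condition number, $D$ the initial Bregman distance times the smoothness constant, and $R=\kappa\ln(1+D/(\kappa\epsilon))\le D/\epsilon$. For finite $\Lambda$ we give a method that reaches expected error $\epsilon\le D$ with $O(n\ln(2D/\epsilon)+\Lambda R)$ component gradients in expectation. Its mirror map is rebuilt in each epoch by averaging $w$ along rays from the anchor point. Conversely, suppose that $\kappa$ and $D/\epsilon$ exceed an absolute constant and that $\Lambda\ge65\ln(D/\epsilon)$. Then every randomized method that queries feasible points needs $\Omega(n+\min\{n,\Lambda\}R)$ gradients in the worst case, already for the entropy on a high-dimensional polytope. In this range our method and the full-gradient method together are optimal, up to a constant factor and an additive $O(n\ln(D/\epsilon))$.

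**Key words.** finite-sum optimization, variance reduction, relative smoothness, mirror descent, oracle complexity

**AMS subject classifications.** 90C15, 90C25, 90C60

## 1. Introduction

Many losses in statistics have no useful Lipschitz constant for their gradient. Their curvature varies by orders of magnitude over the parameter space, although the pattern of this variation is often known in advance. Relative smoothness encodes the pattern in a convex function $w$ and asks only that $Lw-f$ be convex. Under this condition, mirror descent with full gradients has the same guarantees as Euclidean gradient descent [3, 4, 14].

A basic example is the logarithmic loss $f_i(x)=-\ln\langle a_i,x\rangle$ on the simplex, which arises in Poisson inverse problems and portfolio selection. Its curvature can blow up at the boundary, yet it is $1$-smooth relative to $w(x)=-\sum_k\ln x_k$. Such problems have the form
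$$
\min_{x\in\mathcal X}F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1.1}
$$
with $n$ large. In Euclidean geometry, methods such as SAG [12] and SVRG [10] reduce the cost of (1.1) from about $n\kappa$ to about $n+\kappa$ component gradients, where $\kappa$ is the condition number. We ask whether relative smoothness allows the same reduction.

Non-Euclidean variance reduction is available when the components are smooth in a fixed norm [1]. Lei and Jordan [13] weakened this requirement in their analysis of the SCSG method. They assume an envelope $G$ between the Bregman divergences,
$$
B_{f_i}(x,y)\le L\,G(x-y)\le L\,B_w(x,y),
$$
where $G$ is symmetric and convex and satisfies a homogeneity condition and a moment inequality. Removing the middle term leaves exactly relative smoothness. That term is a real restriction: it does not depend on location, so it excludes the logarithmic loss on the simplex.

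Several works drop the envelope. Hanzely and Richtárik [9] study stochastic mirror descent under a bound on the noise. The closest work to ours is that of Dragomir, Even and Hendrikx [6]. Their Bregman versions of SAGA and SVRG need a further assumption, which compares the divergences of $w^*$ at different points through a gain function. The gain multiplies $\kappa$, and in general it is bounded only through the condition number $\chi$ of $w$. Latafat et al. [11] prove convergence of a Bregman Finito/MISO method, with linear rates that involve local Euclidean moduli of $w$. Zhang [21] obtains variance reduction for nonconvex problems under a local conditioning assumption on $w$. Other relaxations of smoothness, within Euclidean geometry, are treated in [17, 18]. To our knowledge, no global $n+\kappa$ bound is available for general $w$ without a polynomial loss in $\chi$.

On the negative side, Dragomir et al. [7] show that Bregman methods cannot in general be accelerated when $n=1$. Their result concerns methods that use $w$ only through $\nabla w$ and $\nabla w^*$, and it does not address the dependence on $n$.

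We show that the loss is logarithmic in $\chi$ and that this logarithm is necessary. We attach to $(w,\mathcal X)$ a *secant constant* $\Lambda\le2+\ln\chi$. Let $R$ denote the iteration bound of the full-gradient method, defined in (2.2).

* For convex, relatively smooth components and finite $\Lambda$, a variant of SVRG needs $O(n\ln(2D/\epsilon)+\Lambda R)$ component gradients in expectation (Theorem 4.3). It stores a constant number of vectors. At the cost of one more logarithm, it needs neither the target accuracy nor the strong convexity parameter.
* When $\Lambda\ge65\ln(D/\epsilon)$ and both $\kappa$ and $D/\epsilon$ are large, $\Omega(n+\min\{n,\Lambda\}R)$ queries at feasible points are necessary in high dimension (Theorem 5.1). This holds for all randomized methods, even those that know $w$ completely. In particular, once $\Lambda\ge n$ in this range, no method beats full gradients by more than a constant factor in the worst case.

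Section 2 states the assumptions and Section 3 describes the method. Section 4 contains its analysis, and Section 5 proves the lower bound.

## 2. Notation, Assumptions and Definitions

We write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only, while $\tilde O(\cdot)$ also hides logarithms. For differentiable $g$, let
$$B_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$

Let $U\subset\mathbb R^d$ be open and convex, and let $\mathcal X\subset U$ be convex. The function $w$ is convex on $U$ with a locally Hölder continuous gradient. Each $f_i$ is continuously differentiable on $U$, and $\psi:\mathcal X\to\mathbb R$ is convex. We assume that $F$ has a minimizer $x^*$ and that the minima in Algorithms 1 and 2 are attained, with ties broken by a fixed rule. Both hold if $\mathcal X$ is compact and $\psi$ is lower semicontinuous.

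A query $(i,x)$ with $x\in\mathcal X$ returns $(f_i(x),\nabla f_i(x))$ and costs one unit. The objects $w$, $\psi$ and $\mathcal X$ are known, and computations with them are not charged.

For $u\in\mathcal X$ define
$$
S_u(x)=\langle\nabla f(x),x-u\rangle+\psi(x)-\psi(u)=F(x)-F(u)+B_f(u,x).\tag{2.1}
$$
Our assumptions are the following.

**A1.** For some $L>0$, we have $0\le B_{f_i}(x,y)\le LB_w(x,y)$ for all $i$ and all $x,y\in\mathcal X$.

**A2.** For some $\mu\in[0,L]$, we have $S_{x^*}(x)\ge\mu B_w(x^*,x)$ for all $x\in\mathcal X$.

Under A1, assumption A2 is automatic for $\mu=0$. By (2.1), it follows from relative strong convexity, $B_f\ge\mu B_w$ [14]. It also follows from the growth condition $F(x)-F(x^*)\ge\mu B_w(x^*,x)$ of [13].

Fix an initial point $x_0\in\mathcal X$ and a positive number $D\ge LB_w(x^*,x_0)$. Set
$$
\kappa=\frac L\mu,\qquad R(\epsilon)=\kappa\ln\Big(1+\frac D{\kappa\epsilon}\Big),\tag{2.2}
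$$
with $R(\epsilon)=D/\epsilon$ when $\mu=0$. If A1 holds, $\psi=0$ and $B_f\ge\mu B_w$, then full-gradient mirror descent reaches error $\epsilon$ within $\lceil R(\epsilon)\rceil$ iterations [14, Theorem 3.1].

**Definition 2.1.** Given an anchor $y\in\mathcal X$, write $x^{[s]}=y+s(x-y)$. The *secant map* of $w$ at $y$ is
$$
W_y(x)=\int_0^1B_w(x^{[s]},y)\,\frac{ds}{s^2}.
$$
The *secant constant* is the least $\Lambda\in[1,\infty]$ such that
$$B_w(x,y)+W_y(x)\le\Lambda B_w(x,y)\qquad\text{for all }x,y\in\mathcal X.$$

The secant constant does not depend on the data. Any upper bound on it can take its place in the method and its analysis.

**Proposition 2.2.** The following bounds hold.

(a) If $\sigma\|x-y\|^2\le B_w(x,y)\le\chi\sigma\|x-y\|^2$ on $\mathcal X$ for some norm and some $\sigma>0$, then $\Lambda\le2+\ln\chi$.

(b) If $w$ is a polynomial of degree $p\ge2$, then $\Lambda\le2+4\ln p$.

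(c) If $w$ is standard self-concordant and $B_w\le B$ on $\mathcal X\times\mathcal X$, then $\Lambda\le4+\ln(1+12B)$.

(d) If $B_w(y,x)\ge\alpha B_w(x,y)$ on $\mathcal X$ for some $\alpha>0$, as for the symmetry coefficient of [3], then $\Lambda\le1+1/\alpha$.

For example, on a subset of $[\delta,1]^d$ the Shannon entropy has $\Lambda\le2+\ln(1/\delta)$, and the logarithmic barrier has $\Lambda\le2+2\ln(1/\delta)$. Part (b) allows $\mathcal X=\mathbb R^d$.

**Remark 2.3.** When $\mu=0$, part (a) covers every twice continuously differentiable $w$ on a compact set. Suppose that $\nabla^2w\preceq MI$ on a set of Euclidean diameter $\rho$. Adding $D\|x\|_2^2/(L\rho^2)$ to $w$ preserves A1, at most doubles $D$, and gives $\chi\le1+ML\rho^2/(2D)$.

## 3. Secant Mirror SVRG

The method has the two loops of SVRG [10]. It uses the geometric epoch lengths of [13], and a vanishing regularizer in the manner of Allen-Zhu and Hazan [2].

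**Algorithm 1.** $\mathrm{Epoch}((f_i),L,y,m)$

1. Compute $\nabla f(y)$. Set $z_0=y$ and $h=3L(w+W_y)$.
2. Draw $N$ with $\mathbb P(N=k)=\frac1{m+1}\big(\frac m{m+1}\big)^k$ for $k\ge0$, so that $\mathbb EN=m$.
3. For $k=0,\dots,N-1$, draw $i$ uniformly from $\{1,\dots,n\}$ and set
$$
\nu_k=2\big(\nabla f_i(z_k)-\nabla f_i(y)\big)+\nabla f(y),
$$
$$
z_{k+1}\in\arg\min_{z\in\mathcal X}\big\{\langle\nu_k,z\rangle+\psi(z)+B_h(z,z_k)\big\}.
$$
4. Return $z_N$.

**Algorithm 2.** Secant mirror SVRG, with inputs $x_0,L,\Lambda,\kappa,T$

1. Set $\tilde x_0\in\arg\min_{z\in\mathcal X}\{\langle\nabla f(x_0),z\rangle+\psi(z)+2LB_w(z,x_0)\}$.
2. For $j=1,\dots,T$, set $\lambda_j=(3/4)^jL$, $\;m_j=24\Lambda\big((4/3)^j\wedge\kappa\big)$, and
$$
\tilde x_j=\mathrm{Epoch}\big((f_i+\lambda_jB_w(\cdot,x_0)),\;L+\lambda_j,\;\tilde x_{j-1},\;m_j\big).
$$
3. Return $\tilde x_T$.

Each inner step makes two queries, so the expected cost is
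$$
n(T+1)+2\sum_{j=1}^Tm_j.\tag{3.1}
$$

### 3.1. Two key ideas: the secant map and the doubled correction

This subsection is informal and is not used in the proofs.

The correction $\Delta_i=\nabla f_i(x)-\nabla f_i(y)$ collects curvature along the whole segment from $y$ to $x$. An ordinary mirror step measures it with the curvature of $w$ near $x$, which may be far smaller. The secant map removes this mismatch, because
$$
\nabla^2W_y(x)=\int_0^1\nabla^2w(x^{[s]})\,ds=:\bar H.
$$
Under A1 we have $\Delta_i=\bar H_i(x-y)$ for a matrix $0\preceq\bar H_i\preceq L\bar H$. Therefore
$$\Delta_i^\top\bar H^{-1}\Delta_i\le L\langle\Delta_i,x-y\rangle .$$
This is co-coercivity in the local norm of $W_y$ at the current iterate. Lemma 4.7 gives a version for steps of any length, with no stability assumption on the Hessian.

A second difficulty remains. Euclidean analyses bound the mean of $\langle\Delta_i,x-y\rangle$ by the errors at $x$ and $y$ through the triangle inequality, which Bregman divergences lack. We make this term cancel instead, by doubling the correction and comparing each iterate with both $x^*$ and $y$. The estimator then has mean $2\nabla f(x)-\nabla f(y)$, so an unconstrained epoch aims to halve the gradient. The quantity that contracts is $S_{x^*}$.

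Using the anchor as a second comparison point is a device of [13]. Reweighted corrections have been studied in Euclidean geometry in [8].

## 4. Convergence Analysis

All proofs are collected in Section 4.5.

### 4.1. One-epoch analysis

The first result does not require $F$ to attain its infimum.

**Theorem 4.1.** Assume A1, $\Lambda<\infty$ and $\underline F:=\inf_{\mathcal X}F>-\infty$. Let $y,u\in\mathcal X$, $m>0$ and $y^+=\mathrm{Epoch}((f_i),L,y,m)$. Then
$$
\mathbb ES_u(y^+)\le\frac12S_u(y)+\frac1{m+1}\Big(F(y)-\underline F+\frac32\Lambda LB_w(u,y)\Big).
$$

### 4.2. Multi-epoch analysis

**Theorem 4.2.** Assume A1, A2 and $\Lambda<\infty$. For every $T\ge0$, Algorithm 2 satisfies
$$
\mathbb E\big[F(\tilde x_T)-F(x^*)\big]\le5D\,(3/4)^T.
$$

### 4.3. Complexity analysis

**Theorem 4.3.** Assume A1, A2 and $\Lambda<\infty$, and let $0<\epsilon\le D$. Every iterate $\tilde x_T$ with $T\ge\lceil\log_{4/3}(5D/\epsilon)\rceil$ has expected error at most $\epsilon$. The first of these iterates has expected cost $O(\mathcal C(\epsilon))$, where
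$$
\mathcal C(\epsilon)=n\ln\frac{2D}\epsilon+\Lambda R(\epsilon).
$$

Algorithm 2 uses neither $D$ nor $\epsilon$, and it uses $\mu$ only to cap the epoch length. This last dependence can also be removed.

**Corollary 4.4.** Under the same assumptions, there is an algorithm with inputs $x_0,L,\Lambda$ alone that has the following property. For every $\epsilon\in(0,D]$, after an expected cost of $O(\mathcal C(\epsilon)\ln(2\mathcal C(\epsilon)))$, all its outputs have expected error at most $\epsilon$.

In the terminology of [13], this algorithm is $\epsilon$-independent and, for a given geometry, almost universal.

### 4.4. Discussion

#### 4.4.1. Comparison with earlier guarantees

Suppose that $B_f\ge\mu B_w$ and that $w$ has Euclidean condition number $\chi$. Treating the problem as Euclidean gives $\tilde O(n+\chi\kappa)$ with SVRG and $\tilde O(n+\sqrt{n\chi\kappa})$ with acceleration [1]. Theorem 4.3 gives $O\big((n+\kappa\ln(e\chi))\ln(2D/\epsilon)\big)$. For a polynomial $w$ of fixed degree it gives $O((n+\kappa)\ln(2D/\epsilon))$, even when $\chi=\infty$.

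Our result does not contain that of [13]. SCSG can stop before one full pass when the gradient noise at $x^*$ is small, whereas Algorithm 2 always computes full gradients.

#### 4.4.2. The mirror step

If $w$ is separable, so is $W_y$. With separable $\psi$ and box constraints, a step then consists of $d$ scalar problems. For the logarithmic barrier,
$$
W_y(x)=\sum_k\Big(\frac{x_k}{y_k}\ln\frac{x_k}{y_k}-\frac{x_k}{y_k}+1\Big).
$$
For a polynomial, $W_y$ is obtained from the Taylor expansion of $w$ at $y$ by dropping the affine part and dividing the term of degree $k$ by $k-1$. For a general $w$ the step may take more arithmetic than an ordinary mirror step. Our bounds count queries only.

#### 4.4.3. The logarithmic loss

**Corollary 4.5.** Let $d\ge2$, $\epsilon\in(0,1)$ and $f_i(x)=-\ln\langle a_i,x\rangle$ with nonzero $a_i\in[0,\infty)^d$. Then $f$ can be minimized over the simplex to expected error $\epsilon$ at expected cost
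$$
O\Big(n\ln\frac d\epsilon+\frac d\epsilon\ln^2\frac d\epsilon\Big).
$$

No condition on the entries of the $a_i$ is needed beyond those stated. For comparison, stochastic dual averaging uses $\tilde O(d/\epsilon^2)$ component gradients [19], and the multiplicative gradient method uses $\tilde O(n/\epsilon)$ [22].

### 4.5. Proofs

#### 4.5.1. Lemmas

We use the three-point identity
$$
B_g(z,x)=B_g(z,v)+B_g(v,x)+\langle\nabla g(x)-\nabla g(v),v-z\rangle.\tag{4.1}
$$
Together with first-order optimality it gives a standard fact [5]. If $Q$ is convex, $h$ is convex and differentiable, and $x^+$ minimizes $Q+B_h(\cdot,x)$ over $\mathcal X$, then
$$
Q(x^+)-Q(u)\le B_h(u,x)-B_h(u,x^+)-B_h(x^+,x)\qquad\text{for all }u\in\mathcal X.\tag{4.2}
$$

The first lemma collects the properties of the secant map. Its last identity says that $W_y$ reverses the arguments of $B_w$ at the anchor.

**Lemma 4.6.** The function $W_y$ is convex and differentiable on $U$, and for $x,z\in\mathcal X$,
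$$
B_{W_y}(z,x)=\int_0^1B_w(z^{[s]},x^{[s]})\frac{ds}{s^2},\qquad B_{W_y}(x,y)=W_y(x),\qquad B_{W_y}(y,x)=B_w(x,y).
$$

*Proof.* The map $x\mapsto s^{-2}B_w(x^{[s]},y)$ is convex and vanishes at $y$. Its gradient is $s^{-1}(\nabla w(x^{[s]})-\nabla w(y))$. By local Hölder continuity this is $O(s^{a-1})$ for some $a>0$, locally uniformly in $x$. Hence $W_y$ is finite and convex, and we may differentiate under the integral. The Bregman divergence of the integrand is $s^{-2}B_w(z^{[s]},x^{[s]})$, which gives the first identity. The second follows because $y^{[s]}=y$.

For the third, put $\varphi(s)=B_w(x^{[s]},y)$. Then $B_w(y,x^{[s]})=s\varphi'(s)-\varphi(s)$, so
$$
B_{W_y}(y,x)=\int_0^1\Big(\frac{\varphi(s)}s\Big)'ds=\varphi(1)-\varphi'(0)=B_w(x,y).\qquad\square
$$

The second lemma replaces co-coercivity and is the main step of the analysis.

**Lemma 4.7.** Let $g$ be continuously differentiable with $0\le B_g\le LB_w$ on $\mathcal X\times\mathcal X$. For $x,y,z\in\mathcal X$ and $h=3L(w+W_y)$,
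$$
\langle\nabla g(x)-\nabla g(y),\,x+y-2z\rangle\le B_h(z,x).
$$

*Proof.* By (4.1) and the hypothesis, all $x',v,z'\in\mathcal X$ satisfy
$$
\langle\nabla g(x')-\nabla g(v),v-z'\rangle\le LB_w(z',x').\tag{4.3}
$$
Define
$$G(s)=\langle\nabla g(x^{[s]})-\nabla g(y),\,x^{[1/2]}-z\rangle,\qquad s\in[0,1].$$
This function is continuous, $G(0)=0$, and the quantity to be bounded is $2G(1)$.

Apply (4.3) to $(x',v,z')=(x^{[s]},x^{[s/2]},z^{[s]})$. Since $x^{[s/2]}-z^{[s]}=s(x^{[1/2]}-z)$, we get
$$
s\big(G(s)-G(s/2)\big)\le LB_w(z^{[s]},x^{[s]}).
$$
Divide by $s^2$ and integrate over $[\delta,1]$. The left side becomes
$$\int_{1/2}^1G(s)\frac{ds}s-\int_{\delta/2}^{\delta}G(s)\frac{ds}s,$$
and the second integral tends to zero with $\delta$. By Lemma 4.6,
$$
\int_{1/2}^1G(s)\frac{ds}s\le LB_{W_y}(z,x).\tag{4.4}
$$

Next, for $s\in[1/2,1]$,
$$
G(1)-G(s)=\langle\nabla g(x)-\nabla g(x^{[s]}),x^{[s]}-z\rangle-\big(s-\tfrac12\big)\langle\nabla g(x)-\nabla g(x^{[s]}),x-y\rangle .
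$$
The first inner product is at most $LB_w(z,x)$ by (4.3). The second is nonnegative because $g$ is convex on $\mathcal X$. Thus $G(s)\ge G(1)-LB_w(z,x)$ on $[1/2,1]$, and (4.4) yields
$$
G(1)\le LB_w(z,x)+\frac L{\ln2}B_{W_y}(z,x).
$$
The lemma follows since $2/\ln2<3$. $\square$

#### 4.5.2. Proof of Theorem 4.1

Define
$$
P(z)=f(y)+\langle\nabla f(y),z-y\rangle+\psi(z)=F(z)-B_f(z,y),
$$
$$
\Psi(z)=\tfrac12B_h(u,z)+\tfrac12B_h(y,z),\qquad\Theta(z)=P(z)+\Psi(z).
$$
Lemma 4.6 and A1 give $\frac12B_h(y,z)\ge\frac32LB_w(z,y)\ge B_f(z,y)$. Combining this with the definition of $\Lambda$, we obtain
$$
\Theta(z)\ge F(z)\ge\underline F,\qquad\Theta(y)=F(y)+\tfrac12B_h(u,y)\le F(y)+\tfrac32\Lambda LB_w(u,y).\tag{4.5}
$$

Consider one step from $x=z_k$ to $x^+=z_{k+1}$, and write $\Delta_i=\nabla f_i(x)-\nabla f_i(y)$. Apply (4.2) to $Q=2\langle\Delta_i,\cdot\rangle+P$ at the two comparison points $u$ and $y$, and average:
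$$
\langle\Delta_i,2x^+-u-y\rangle+P(x^+)-\tfrac12P(u)-\tfrac12P(y)\le\Psi(x)-\Psi(x^+)-B_h(x^+,x).
$$
Lemma 4.7 with $g=f_i$ and $z=x^+$ reads
$$\langle\Delta_i,x+y-2x^+\rangle\le B_h(x^+,x).$$
Add the two inequalities, and then add $P(x)-P(x^+)$ to both sides:
$$
\langle\Delta_i,x-u\rangle+P(x)-P(u)-\tfrac12\big(P(y)-P(u)\big)\le\Theta(x)-\Theta(x^+).
$$
The left side no longer involves $x^+$. By (2.1), its mean over $i$ is $S_u(x)-\frac12S_u(y)$.

Continue the sequence $(z_k)$ indefinitely, independently of $N$, and put $\Phi_k=\mathbb E\Theta(z_k)-\underline F$. This number is nonnegative by (4.5). It is finite because $z_k$ takes finitely many values. We have shown that
$$
\mathbb ES_u(z_k)-\tfrac12S_u(y)\le\Phi_k-\Phi_{k+1}.
$$
The weights $\pi_k=\mathbb P(N=k)$ decrease, so every partial sum of $\sum_k\pi_k(\Phi_k-\Phi_{k+1})$ is at most $\pi_0\Phi_0$. Since $S_u\ge\underline F-F(u)$, monotone convergence gives
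$$\mathbb ES_u(z_N)-\tfrac12S_u(y)\le\frac{\Phi_0}{m+1}.$$
The bound on $\Theta(y)$ in (4.5) finishes the proof. $\square$

#### 4.5.3. Other proofs

*Proof of Theorem 4.2.* Write $F^*=F(x^*)$ and
$$
V_\lambda(x)=S_{x^*}(x)+\lambda B_w(x,x_0)+\lambda B_w(x^*,x).
$$
This is nondecreasing in $\lambda$. By (2.1) and A2,
$$
V_\lambda(x)\ge F(x)+\lambda B_w(x,x_0)-F^*,\qquad V_\lambda(x)\ge(\mu\vee\lambda)B_w(x^*,x).\tag{4.6}
$$

For the initial step, apply (4.2) with $Q=F-B_f(\cdot,x_0)$, $h=2Lw$ and $u=x^*$. Using A1,
$$
F(\tilde x_0)-F^*+LB_w(\tilde x_0,x_0)+2LB_w(x^*,\tilde x_0)\le2D.
$$
Since $B_f(x^*,\tilde x_0)\le LB_w(x^*,\tilde x_0)$, this gives $V_L(\tilde x_0)\le2D$.

Now fix $j\ge1$, condition on $y=\tilde x_{j-1}$, and put $\lambda=\lambda_j$. The regularized components satisfy A1 with constant $L+\lambda\le2L$, and the regularized objective is at least $F^*$. For this objective, the function (2.1) with $u=x^*$ equals $V_\lambda-\lambda B_w(x^*,x_0)$. Theorem 4.1 and (4.6) therefore give
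$$
\mathbb EV_\lambda(\tilde x_j)\le\frac12V_\lambda(y)+\frac\lambda2B_w(x^*,x_0)+\frac1{m_j+1}\Big(1+\frac{3\Lambda L}{\mu\vee\lambda}\Big)V_\lambda(y).
$$
We have $m_j=24\Lambda L/(\mu\vee\lambda)$ and $\Lambda L/(\mu\vee\lambda)\ge1$, so the last coefficient is at most $1/6$. With $\lambda_0=L$ and $v_j=\mathbb EV_{\lambda_j}(\tilde x_j)$, it follows that
$$
v_0\le2D,\qquad v_j\le\tfrac23v_{j-1}+\tfrac12(3/4)^jD.
$$
As $\frac23\cdot\frac43\cdot5+\frac12<5$, induction gives $v_j\le5D(3/4)^j$. The theorem follows from (4.6). $\square$

*Proof of Theorem 4.3.* The error bound is Theorem 4.2. For $T=\lceil\log_{4/3}(5D/\epsilon)\rceil$ we have $(4/3)^T\le7D/\epsilon$. By (3.1), it suffices to show that
$$\Sigma:=\sum_{j=1}^T\big((4/3)^j\wedge\kappa\big)=O(R(\epsilon)).$$
If $D/\epsilon\le\kappa$, then $\Sigma\le28D/\epsilon$ and $R(\epsilon)\ge(\ln2)D/\epsilon$. Otherwise the terms with $(4/3)^j\le\kappa$ sum to at most $4\kappa$. At most $1+\log_{4/3}(7D/(\kappa\epsilon))$ terms remain, each equal to $\kappa$, so again $\Sigma=O(R(\epsilon))$. $\square$

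*Proof of Corollary 4.4.* Proceed in stages $s=\lceil\log_2n\rceil,\lceil\log_2n\rceil+1,\dots$. In stage $s$, for each $r=0,\dots,s$, run Algorithm 2 with $2^r$ in place of $\kappa$ and with the largest $T$ for which (3.1) is at most $2^s$. Evaluate $F$ at each result and report the best point found so far. The stage has expected cost at most $2(s+1)2^s$.

Let $\kappa'$ be the least power of two that is at least $\kappa$, or $\infty$ if $\mu=0$. Assumption A2 holds with $L/\kappa'$ in place of $\mu$, and this change at most doubles $R(\epsilon)$.

Every stage contains a run that agrees with Algorithm 2 for $\kappa'$. This is clear if $\kappa'\le2^s$. Otherwise take $r=s$, since an epoch with $(4/3)^j\ge2^s$ exceeds the budget under either cap. By Theorem 4.3, this run has expected error at most $\epsilon$ once $2^s$ exceeds a constant multiple of $\mathcal C(\epsilon)$. Summing the costs of the stages up to that point proves the claim. $\square$

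*Proof of Corollary 4.5.* Let $x_0$ be the uniform vector and $w(x)=-\sum_k\ln x_k$. Let $\mathcal X$ be the part of the simplex where all coordinates are at least $\epsilon/(4d)$. Mixing any point with $x_0$, with weight $\epsilon/4$ on $x_0$, moves it into $\mathcal X$. This raises $f$ by at most $-\ln(1-\epsilon/4)\le\epsilon/2$.

Jensen's inequality gives $\langle a_i,v\rangle^2/\langle a_i,x\rangle^2\le\sum_kv_k^2/x_k^2$, so A1 holds with $L=1$. On $\mathcal X$ we have
$$B_w(x,x_0)=-\sum_k\ln(dx_k)\le d\ln(4/\epsilon),$$
and Proposition 2.2(a) gives $\Lambda\le2+2\ln(4d/\epsilon)$. Apply Theorem 4.3 with $\mu=0$ and accuracy $\epsilon/2$. $\square$

*Proof of Proposition 2.2.* Fix $x,y$ and let $\varphi(s)=B_w(x^{[s]},y)$. This function is convex with $\varphi(0)=\varphi'(0)=0$, so $\varphi(s)\le s\varphi(1)$.

(a) The hypothesis gives $\varphi(s)\le\chi s^2\varphi(1)$. Hence
$$W_y(x)\le\varphi(1)\int_0^1(\chi\wedge s^{-1})\,ds=(1+\ln\chi)\varphi(1).$$

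(b) Markov's polynomial inequality says that a polynomial of degree at most $p$ with values in $[0,M]$ on $[0,1]$ has derivative at most $p^2M$ in absolute value there. Applying it to $\varphi$ and then to $\varphi'$ gives $\varphi''\le p^4\varphi(1)$. The argument of (a) now applies with $\chi=p^4$.

(c) Let $r^2=\varphi''(0)$. By [16, Theorems 4.1.7 and 4.1.8],
$$\varphi(1)\ge r-\ln(1+r)\ge\frac{r^2}{2(1+r)},\qquad\varphi(s)\le-sr-\ln(1-sr)\le s^2r^2\quad\text{if }sr\le\tfrac12 .$$
If $r\le1/2$, then $W_y(x)\le r^2\le3\varphi(1)$. If $r>1/2$, then $r\le6\varphi(1)$. Splitting the integral at $1/(2r)$ gives
$$W_y(x)\le r/2+\varphi(1)\ln(2r)\le\big(3+\ln(12B)\big)\varphi(1).$$

(d) By Lemma 4.6, $\alpha W_y(x)\le\int_0^1B_w(y,x^{[s]})s^{-2}ds=B_w(x,y)$. $\square$

## 5. A Lower Bound

We now show that the factor $\Lambda$ belongs to the problem class and cannot be removed by another method.

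### 5.1. Main result

**Theorem 5.1.** Let $n\ge1$, $L,D,\epsilon>0$, $\mu\ge0$ and $\bar\Lambda$ satisfy
$$
\kappa\wedge\frac D\epsilon\ge2^{19},\qquad\bar\Lambda\ge65\ln\frac D\epsilon.
$$
Then there are a dimension $d$, a polytope $\mathcal X\subset(0,\infty)^d$, a point $x_0\in\mathcal X$ and a positive multiple $w$ of $\sum_vx_v\ln x_v$ with the following properties.

(i) The secant constant is at most $\bar\Lambda$, and $LB_w(x,x_0)\le D$ for all $x\in\mathcal X$.

(ii) Consider the instances with $\psi=0$ and $\mu B_w\le B_{f_i}\le LB_w$ on $\mathcal X\times\mathcal X$ for every $i$. Suppose a randomized algorithm queries only points of $\mathcal X$ and returns a point of $\mathcal X$ with expected error at most $\epsilon$ on all these instances. Then on one of them its expected cost is
$$
\Omega\big(n+(n\wedge\bar\Lambda)R(\epsilon)\big).
$$

These instances satisfy A1 and A2. The better of Algorithm 2 and the full-gradient method solves them at cost $O(n\ln(D/\epsilon)+(n\wedge\bar\Lambda)R(\epsilon))$. The term $(n\wedge\bar\Lambda)R(\epsilon)$ is therefore sharp up to an absolute constant. The proof bounds $\Lambda$ through Proposition 2.2(a), so the dependence on $\ln\chi$ is sharp in the same range. The dimension used is exponential in $\bar\Lambda R(\epsilon)$.

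As in classical lower bounds [15, 20], the solution has to be uncovered one piece at a time. Here it is a path in a tree whose edges are labelled by codewords. Each of our basic functions reveals one bit of the next codeword, and only after the path leading to it has been found.

### 5.2. Proof

**Parameters.** If $\kappa>D/\epsilon$, replace $\kappa$ by $D/\epsilon$. This shrinks the class of instances and changes $R(\epsilon)$ by at most a factor of two. So assume that $q:=D/(\kappa\epsilon)\ge1$. Set
$$
b=\lfloor\bar\Lambda\rfloor-3,\qquad\gamma=1-\frac{2^{17}}\kappa,\qquad K=\lfloor2^{-18}R(\epsilon)\rfloor,\qquad\tau=e^{-b/16},\qquad\delta=e^{-b}.
$$
Then $b\ge64\ln(\kappa q)\ge800$, $b\ge\bar\Lambda/2$, $\gamma\ge3/4$ and $K\ge1$.

Rescaling $w$ and the $f_i$ changes none of $\Lambda$, $\kappa$ and $D/\epsilon$. We may thus take
$$L=1,\qquad D=\frac{4b}{1-\gamma}=2^{-15}b\kappa,\qquad\epsilon=\frac{2^{-15}b}q.$$
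From $\gamma\ge e^{-2(1-\gamma)}$ and $K\le2^{-18}\kappa q$ we get
$$
\gamma^K\ge\frac1{1+q}\ge\frac1{2q},\qquad Ke^{-b/32}\le\frac K{(\kappa q)^2}\le\epsilon.\tag{5.1}
$$

**The geometry.** Choose a code $\mathcal A\subset\{0,1\}^b$ with pairwise Hamming distances at least $b/4$ and size $M\ge e^{b/8}$. Greedy selection produces one, since by Hoeffding's inequality a Hamming ball of radius $b/4$ contains at most $2^be^{-b/8}$ points. Note that $M\delta\le(2/e)^b\le\tau$.

The coordinates are indexed by the words $v$ of lengths $1,\dots,K$ over the alphabet $\mathcal A$. Words of length $K$ are called *leaves*. A *flow* is a nonnegative vector $(p_v)$ such that
$$
\sum_{c\in\mathcal A}p_{vc}=\gamma p_v\quad\text{for every word }v\text{ of length less than }K,
$$
where the empty word has flow $1$. The words of length $t$ carry total flow $\gamma^t$.

Let $\mathcal X$ consist of the vectors with $x_v=p_v+\delta$ for some flow $p$. Let $w(x)=\sum_vx_v\ln x_v$, and fix any $x_0\in\mathcal X$. All coordinates lie in $[\delta,1+\delta]$, so Proposition 2.2(a) gives $\Lambda\le2+\ln(1+e^b)\le\bar\Lambda$. Moreover,
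$$
\|\nabla w(x)-\nabla w(x_0)\|_\infty\le2b\qquad\text{on }\mathcal X.\tag{5.2}
$$
Hence $B_w(x,x_0)\le2b\|x-x_0\|_1\le4b/(1-\gamma)=D$. This proves (i).

**The components.** Fix a leaf $a=a_1\cdots a_K$, and write $a_{\le t}$ for its prefix of length $t$. For $t\le K$ and a bit position $k\le b$, let
$$
A_{t,k}=\{a_{\le t-1}c:\ c\in\mathcal A,\ c(k)\ne a_t(k)\},\qquad\ell_{t,k}(x)=\sum_{v\in A_{t,k}}(x_v-\delta).
$$
Thus $\ell_{t,k}$ is the flow that leaves the path to $a$ at level $t$ through a codeword with the wrong $k$th bit. Define
$$
\sigma(\ell)=\max_{s\ge0}\{s\ell-\tau(e^s-1)\},\qquad g_k(x)=\sum_{t=1}^K\sigma(\ell_{t,k}(x)).
$$
The function $\sigma$ is convex with a Lipschitz derivative. It vanishes for $\ell\le\tau$, and $\sigma''(\ell)=1/\ell$ for $\ell>\tau$.

If $x\in\mathcal X$ and $\ell=\ell_{t,k}(x)>\tau$, then for any direction $u$ the Cauchy–Schwarz inequality gives
$$
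\frac1\ell\Big(\sum_{v\in A_{t,k}}u_v\Big)^2\le\frac{\ell+M\delta}\ell\sum_{v\in A_{t,k}}\frac{u_v^2}{x_v}\le2\sum_{v\in A_{t,k}}\frac{u_v^2}{x_v}.
$$
The sets $A_{1,k},\dots,A_{K,k}$ are disjoint. Summing over $t$ and integrating along segments yields $0\le B_{g_k}\le2B_w$ on $\mathcal X\times\mathcal X$.

To obtain $n$ components, partition $[0,1]$ into $n$ equal intervals $I_i$, and also into $b$ equal intervals $J_k$. Set
$$
f_i=\frac14\sum_{k=1}^bn|I_i\cap J_k|\,g_k+\mu B_w(\cdot,x_0),\qquad\text{so that}\qquad F=\frac1{4b}\sum_{k=1}^bg_k+\mu B_w(\cdot,x_0).
$$
For each $i$ the weights $n|I_i\cap J_k|$ sum to one, and $\mu\le1/2$. Hence $\mu B_w\le B_{f_i}\le B_w$. A query to $f_i$ can be answered with at most $b/n+2\le3b/(n\wedge b)$ queries to the functions $g_k$. We call the latter *basic queries*.

**An accurate point identifies the leaf.** Let $x^a$ be the point whose flow follows the path to $a$, so that $g_k(x^a)=0$ for all $k$. For $x\in\mathcal X$ with flow $p$, put
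$$
e_t=\gamma p_{a_{\le t-1}}-p_{a_{\le t}},\qquad Z=\sum_{t=1}^Ke_t,\qquad\theta_t=\gamma^t-p_{a_{\le t}}.
$$
Here $e_t\ge0$ is the flow that leaves the path at level $t$. Since $\theta_t=\gamma\theta_{t-1}+e_t$ and $\theta_0=0$,
$$
\theta_K\le Z,\qquad\|x-x^a\|_1=2\sum_t\theta_t\le\frac{2Z}{1-\gamma}.
$$
The distance property of the code gives $b^{-1}\sum_k\ell_{t,k}(x)\ge e_t/4$. Taking $s=b/32$ in the definition of $\sigma$ gives $\sigma(\ell)\ge b\ell/32-e^{-b/32}$. With (5.1) and (5.2), we obtain
$$
F(x)-F(x^a)\ge\frac{bZ}{512}-Ke^{-b/32}-\frac{4b\mu Z}{1-\gamma}\ge2^{-10}bZ-\epsilon.
$$
If $p_a\le\gamma^K/2$, then $Z\ge\gamma^K/2\ge1/(4q)$, and therefore
$$
F(x)-\min_{\mathcal X}F\ge2^{-12}b/q-\epsilon=7\epsilon.\tag{5.3}
$$
Say that $x$ *identifies* $a$ if $p_a>\gamma^K/2$. A point identifies at most one leaf.

**Few queries identify few leaves.** Consider a deterministic algorithm that makes $Q=\lfloor Kb/64\rfloor$ basic queries. Call a word *heavy* in a query if its flow is at least $\tau$. In any query, at most $1/\tau$ words of each length are heavy.

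After each query $(k,x)$, let $t$ be the largest length such that $a_{\le t}$ has been heavy in some query so far. Record three items:

1. the length $t$;
2. if $t$ has just increased, the position of $a_{\le t}$ in the list of words of length $t$ that are heavy in this query;
3. if $t<K$, the bit $a_{t+1}(k)$.

The record determines $g_k(x)$ and $\nabla g_k(x)$. Indeed, the sets $A_{r,k}$ for $r\le t+1$ are determined by $a_{\le t}$ and the recorded bit. For $r\ge t+2$ we have $\ell_{r,k}(x)\le p_{a_{\le r-1}}<\tau$, so these terms vanish near $x$. By induction, the record determines all queries and the output.

The lengths form a nondecreasing sequence in $\{0,\dots,K\}$, which leaves at most $\binom{Q+K}K\le2^{Q+K}$ possibilities. They increase at most $K$ times, so the positions have at most $\tau^{-K}$ possibilities. The bits have at most $2^Q$. Each record identifies at most one leaf. The fraction of leaves $a$ for which the output identifies $a$ is therefore at most
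$$
4^Q\Big(\frac2{\tau M}\Big)^K\le\big(2\cdot4^{b/64}e^{-b/16}\big)^K\le\big(2e^{-b/25}\big)^K\le\frac14.\tag{5.4}
$$

Now suppose that a randomized algorithm has expected cost at most $K(n\wedge b)/384$ on every instance, and draw $a$ uniformly. By Markov's inequality, with probability at least $1/2$ it stops within $Q$ basic queries. Apply (5.4) to each fixed random seed, truncating or padding the run to $Q$ basic queries. With probability at least $1/4$ the algorithm stops without identifying $a$. By (5.3) its expected error is at least $7\epsilon/4$. This proves the bound $\Omega((n\wedge\bar\Lambda)R(\epsilon))$.

**The term $n$.** Suppose that the expected cost is at most $n/2$ on every instance, including the one with all $f_i=\mu B_w(\cdot,x_0)$. Draw an index $I$ uniformly, and independently draw $a$ uniformly from two fixed leaves. Add to $f_I$ the affine function $nH(1-\gamma^{-K}p_a)$, where $H=4(\mu D+2\epsilon)$. The new instance is admissible, $F\ge0$, and $\min F\le F(x^a)\le\mu D$.

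With probability at least $1/2$, the run on the unmodified instance never queries $I$. On that event the two runs agree and the output is independent of $a$, so its value of $1-\gamma^{-K}p_a$ has mean at least $1/2$. The expected error is thus at least $H/4-\mu D=2\epsilon$. Hence the expected cost must exceed $n/2$ on some instance. Taking the larger of the two bounds proves (ii). $\square$

## 6. Conclusions

Relative smoothness supports variance reduction for convex finite sums, provided the mirror map is adapted to the anchor. The cost of the geometry is the secant constant, which is at most logarithmic in the condition number of $w$. In the range of Theorem 5.1, this factor is necessary until it reaches $n$, at which point full gradients are optimal.

Three questions remain open. Our lower bound does not cover $\Lambda<65\ln(D/\epsilon)$, where some geometries, including the Euclidean one, admit acceleration. The additive term is known only to lie between $n$ and $n\ln(D/\epsilon)$. Finally, we do not know which noise condition at $x^*$ would allow the secant map to be combined with the growing batches of [13] and give guarantees before the first pass is complete.

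## References

[1] Z. Allen-Zhu, Katyusha: The first direct acceleration of stochastic gradient methods, *STOC*, 2017.

[2] Z. Allen-Zhu and E. Hazan, Optimal black-box reductions between optimization objectives, *NeurIPS*, 2016.

[3] H. H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications, *Math. Oper. Res.* 42, 2017.

[4] B. Birnbaum, N. R. Devanur and L. Xiao, Distributed algorithms via gradient descent for Fisher markets, *ACM EC*,  2011.

[5] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.* 3, 1993.

[6] R.-A. Dragomir, M. Even and H. Hendrikx, Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction, *ICML*, 2021.

[7] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte, Optimal complexity and certification of Bregman first-order methods, *Math. Program.* 194, 2022.

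[8] D. Driggs, J. Liang and C.-B. Schönlieb, On biased stochastic gradient estimation, *J. Mach. Learn. Res.* 23, 2022.

[9] F. Hanzely and P. Richtárik, Fastest rates for stochastic mirror descent methods, *Comput. Optim. Appl.* 79, 2021.

[10] R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, *NeurIPS*, 2013.

[11] P. Latafat, A. Themelis, M. Ahookhosh and P. Patrinos, Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity, *SIAM J. Optim.* 32, 2022.

[12] N. Le Roux, M. Schmidt and F. Bach, A stochastic gradient method with an exponential convergence rate for finite training sets, *NeurIPS*, 2012.

[13] L. Lei and M. I. Jordan, On the adaptivity of stochastic gradient-based optimization, *SIAM J. Optim.* 30, 2020. arXiv:1904.04480.

[14] H. Lu, R. M. Freund and Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, *SIAM J. Optim.* 28, 2018.

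[15] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[17] A. Rodomanov, X. Jiang and S. Stich, Universality of AdaGrad stepsizes for stochastic optimization: Inexact oracle, acceleration and variance reduction, arXiv:2406.06398, 2024.

[18] M. Rudomanov, I. Fomin, A. V. Gasnikov and F. S. Stonyakin, Descending Everest, Part II: Oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions, arXiv:2611.04171, 2026.

[19] C.-E. Tsai, H.-C. Cheng and Y.-H. Li, Fast minimization of expected logarithmic loss via stochastic dual averaging, *AISTATS*, 2024.

[20] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *NeurIPS*, 2016.

[21] J. Zhang, Stochastic Bregman proximal gradient method revisited: Kernel conditioning and painless variance reduction, preprint, 2024.

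[22] R. Zhao, Convergence rate analysis of the multiplicative gradient method for PET-type problems, *Oper. Res. Lett.* 51, 2023.
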